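# Taking a Cache Advance: How Long Exact Asynchronous Ranking and Selection with Normal Outputs Must Wait

Claude

*Autonomous unpublished manuscript*

In this article, we ask how quickly an asynchronous parallel computer can reproduce $T$ iterations of a serial ranking and selection procedure when a replication's execution time may depend arbitrarily on its output. The number of systems is fixed, execution times have a common marginal distribution, and only simulation time is charged. A caching procedure that rebuilds the serial sample path must wait for the slowest of $T$ replications. We show that, for normal outputs with known or unknown variances, this wait can be avoided with high probability. Our procedure feeds any acquisition function synthetic outputs that have exactly the serial distribution. With probability at least $1-\varepsilon$ for large $T$, it uses at most $(1+\varepsilon)T$ replications and waits only for an execution-time quantile whose tail probability is of order $T^{-1/2}$, rather than $T^{-1}$. We prove that $T^{-1/2}$ is optimal under worst-case dependence for every acquisition function, and that no distribution-free procedure improves on $T^{-1}$. For power-law execution times of index $q>1$, linear speedup is attainable with $o(T^{1-1/(2q)})$ processors, and this exponent is sharp. Rebuilding the sample path cannot pass the exponent $1-1/q$. For known variances and serial procedures with a positive limiting allocation, we also find the exact limit of the minimax probability of meeting a deadline with unrestricted processors.

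CCS Concepts: • **Computing methodologies** → **Parallel algorithms**; **Modeling and simulation**

Additional Key Words and Phrases: Ranking & selection, asynchronous computing, stragglers, exact simulation, lower bounds

## 1 INTRODUCTION

A **ranking and selection (R&S)** procedure simulates finitely many systems in order to choose one with a large mean. Many procedures are serial: an *acquisition function* reads the outputs collected so far and names the next system to simulate. It is attractive to parallelize such a procedure without changing its statistical behavior, because everything known about it then remains true.

Avci et al. [2023] pursue this goal with their *caching* procedure. It runs replications speculatively and holds each output until the serial procedure asks for it. Their companion *credit* procedure uses every output on arrival and so may leave the serial path. Their asymptotic guarantee for caching covers general acquisition functions and extends to asynchronous processors. It assumes that parallelization leaves each system's output sequence unchanged, and it does not address wall-clock time. Joulani et al. [2013] give a related queue-based reduction for bandits whose delays are independent of the rewards.

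Preserving the output sequence is costly when execution times depend on outputs, as they do in time-to-failure simulations. The replications that finish first then form a biased sample [Heidelberger 1988; Glynn and Heidelberger 1991]. The standard exact remedy is to use outputs in a predetermined order, as in the vector-filling procedure of Luo et al. [2015] and the good selection procedure of Ni et al. [2017]. One slow replication, or *straggler*, then blocks everything behind it. Maxima of execution times similarly limit unbiased parallel Monte Carlo [Wang et al. 2024].

One can wait less by settling for less than the serial distribution. The asynchronous procedure of Luo et al. [2015] is valid asymptotically. For bandits with bounded rewards and reward-dependent delays, Lancewicki et al. [2021] widen the confidence bounds of an elimination algorithm and obtain nearly matching regret bounds in terms of a delay quantile. Neither approach reproduces a given serial procedure.

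*This article shows that, with normal outputs, the serial distribution can be reproduced exactly, and with high probability without the slowest replications, and it determines how far this can be taken.* Over $T$ iterations, a fraction of order $T^{-1/2}$ of the replications can be left unfinished, and in the worst case no more. To our knowledge, earlier methods that preserve the serial distribution under output-dependent execution times all wait for every replication they use.

Our *advance* procedure fills the cache with synthetic outputs before the replications behind them have all finished. It rounds a trimmed mean to a random grid, so that a few missing outputs rarely change the result. A rarely used correction makes the distribution exactly normal.

Several ingredients are known. The rounding is the layered multishift coupler of Wilson [2000], and random rounding is also used to stabilize estimates by Impagliazzo et al. [2022]. The correction is an instance of the composition method [Devroye 1986]. For unknown variances it uses a series construction in the manner of Keane and O'Brien [1994]. Exact reproduction of one statistical experiment from another is also studied by Li and Liu [2026], with cost measured in observations. Our lower bound hides the difference between instances in late outputs, as is done for delayed bandits [Manegueu et al. 2020; Lancewicki et al. 2021]. The new steps are pointwise density bounds that make the correction both possible and rare, and matching bounds on the waiting time.

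Section 2 gives the model and Section 3 the lower bounds. Section 4 constructs the advance on a single block of replications. Section 5 turns it into a parallel procedure and establishes its optimality. Section 6 gives examples and Section 7 concludes. Proofs are deferred to the appendices.

## 2 PRELIMINARIES

Let $\mathcal S=\{1,\dots,k\}$ index the systems. Replication $\ell$ of system $i$ has output $Y_{i\ell}$ and execution time $X_{i\ell}\in(0,\infty)$. The pairs $(Y_{i\ell},X_{i\ell})$ are independent, and identically distributed within each system. An *instance* specifies their distributions. Unless stated otherwise, $Y_{i\ell}\sim\mathrm N(\mu_i,\sigma_i^2)$ with $\sigma_i>0$, $X_{i\ell}\sim F$, and the dependence within a pair is arbitrary and unknown. We write

$$\bar F=1-F,\qquad Q(u)=\inf\{s\ge0:\bar F(s)\le u\}.$$

The standard normal density and distribution function are $\phi$ and $\Phi$, and $\phi_\tau$ is the $\mathrm N(0,\tau^2)$ density.

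An acquisition function $AF$ is a measurable map from lists of system-output pairs to $\mathcal S$. It may use an independent random seed. At iteration $t=0,1,\dots$, the serial procedure chooses $x(t)=AF(\mathcal H^t)$, obtains the next unused output $Y(t)$ of that system, and appends $(x(t),Y(t))$ to the history $\mathcal H^t$. Let $r_i(t)$ count the appearances of system $i$ in $\mathcal H^t$.

A parallel procedure has $p$ identical processors and may randomize. A replication occupies one processor for its execution time, and its output is revealed on completion. All other computation, including sampling from known distributions, is free. At an almost surely finite wall-clock time $W_T$, the procedure returns a list of $T$ system-output pairs. We call the procedure

- **in-order** if the list is the serial history $\mathcal H^T$ generated by the outputs $(Y_{i\ell})$, and every replication in it has been completed;
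- **exact** if the list has the same distribution as $\mathcal H^T$ on every instance. When the variances are known, only instances with those variances count.

Caching is in-order when it rebuilds the serial path, as it is designed to do. Every in-order procedure is exact. Exactness alone preserves the distribution of the allocation, of any stopping decision made within $T$ iterations, and of the selected system.

## 3 LOWER BOUNDS ON THE WALL-CLOCK TIME

The bounds in this section hold for every $AF$ and every $p$. They hold even if the procedure knows $F$ and may abort replications. Fix a deadline $s$ with $0<F(s)<1$, and define $\Delta>0$ by $2\Phi(-\Delta/2)=F(s)$. For the serial procedure, let

$$S_i=\sum_{t<T:\,x(t)=i}\frac{Y(t)-\mu_i}{\sigma_i},\qquad L_i=\exp\{\Delta S_i-\Delta^2r_i(T)/2\}.$$

**Theorem 1.**

*(a) An in-order procedure has $\mathbb P\{W_T\le s\}\le F(s)^T$ on every instance.*

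*(b) For any means and known variances, there is a normal instance on which every exact procedure satisfies*

$$\mathbb P\{W_T\le s\}\le\mathbb E\prod_{i\in\mathcal S}\min\{1,L_i\}\le2\Phi\left(-\sqrt{\pi T/2}\,\bar F(s)\right).\tag{1}$$

*(c) A procedure that is exact for all continuous output distributions has $\mathbb P\{W_T\le s\}\le F(s)^T$ on some instance with continuous outputs.*

Parts (a) and (c) force a wait until $\bar F(s)$ is of order $1/T$. Part (b) only forces a wait until it is of order $1/\sqrt T$. The next two sections show that (b) is the true limit for normal outputs.

## 4 AN ADVANCE ON ONE BLOCK

A *block* is a set of $N$ consecutive replications of one system, with outputs $Y_1,\dots,Y_N$. We convert it into $n<N$ independent outputs with the same normal distribution. The result is a fixed function of the outputs and of auxiliary randomness, so completion order cannot bias it. We choose this function so that its value is usually known while some of its arguments are still missing.

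### 4.1 Known Variances

Rescale so that $\sigma=1$. Choose positive integers $n,d,g$, and set

$$K=n+d,\quad N=K+2g,\quad \tau^2=\frac1n-\frac1K,\quad v=\frac1K-\frac1N,\quad \vartheta^2=\tau^2+v,\quad \beta=\frac\tau\vartheta.$$

Let $\bar Y$ be the block mean, and let $M=K^{-1}\sum_{j=g+1}^{N-g}Y_{(j)}$ be the trimmed mean, where $Y_{(j)}$ denotes an order statistic. When at most $g$ outputs are missing, let $M^-$ and $M^+$ be the trimmed means obtained by setting all missing outputs to $-\infty$ and to $+\infty$, respectively. Both are finite. The interval $[M^-,M^+]$ contains $M$ and shrinks as outputs arrive.

Let $\chi$ have the chi distribution with three degrees of freedom, and let $U$ be an independent uniform variable on $(0,1)$. Define the nondecreasing rounding map

$$R_\tau(x)=2\tau\chi\left(\left\lfloor\frac{x}{2\tau\chi}+U\right\rfloor+\frac12-U\right).$$

For fixed $x$ and $w\ge0$, it satisfies [Wilson 2000]

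$$R_\tau(x)-x\sim\mathrm N(0,\tau^2),\qquad\mathbb P\{R_\tau(x)=R_\tau(x+w)\}=2\Phi\left(-\frac w{2\tau}\right).\tag{2}$$

We verify (2) in Appendix A.

The difference $R_\tau(M)-\bar Y$ therefore has density $h(x)=\mathbb E\,\phi_\tau(x-M+\bar Y)$. To imitate the mean of $n$ outputs, we need this density to be $\phi_\vartheta$ instead. The next lemma shows that the discrepancy can be repaired.

**Lemma 1.** *For every real $x$, $\beta h(x)\le\phi_\vartheta(x)$.*

Hence $h_0=(\phi_\vartheta-\beta h)/(1-\beta)$ is a probability density. It depends only on $(n,d,g)$. Algorithm 1 mixes $h$ and $h_0$.

---

**ALGORITHM 1:** Advance on a Block with Known Variance

1. Independently draw $B\sim\mathrm{Bernoulli}(\beta)$, the pair $(\chi,U)$, $\zeta\sim h_0$, and standard normal variables $G_1,\dots,G_n$.
2. **If** $B=1$, wait until at most $g$ outputs are missing and $R_\tau(M^-)=R_\tau(M^+)$. Let $\bar Z$ be this common value.
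3. **If** $B=0$, wait for all $N$ outputs and let $\bar Z\leftarrow\bar Y+\zeta$.
4. Return $Z_j=\bar Z+G_j-\bar G$ for $j=1,\dots,n$.

---

Let $J_s$ be the set of replications in the block whose execution times exceed $s$. We call the block *$s$-ready* if $B=1$ and the test in Step 2 succeeds whenever all missing replications belong to $J_s$.

**Proposition 1.** *The values returned by Algorithm 1 are independent $\mathrm N(\mu,1)$ variables. They are a function of the block's outputs and the draws in Step 1 only. With $z=\Phi^{-1}(1-g/(4N))$,*

$$\mathbb P\{\text{the block is not }s\text{-ready}\}\le\frac gd+2e^{-g/12}+N\bar F(s)\left(\frac2g+\frac z{\sqrt d}\right).\tag{3}$$

The expected number of stragglers is $N\bar F(s)$. Thus, with $d$ surplus replications and a suitable $g$, a number of stragglers of order $\sqrt d/z$ can be ignored.

### 4.2 Unknown Variances

When $\sigma$ is unknown, we also round a trimmed standard deviation. Appendix B gives the routine. It again has a coin $B$ and a test, so $s$-readiness keeps its meaning. The following statement covers both cases.

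**Proposition 2.** *For every $\eta\in(0,1)$ there are $c_\eta>0$ and $n_\eta$ with the following property. For each $n\ge n_\eta$, with the variance known or unknown, there is a routine on blocks of size $N\le\lceil(1+\eta)n\rceil$ such that:*

*(a) it terminates almost surely and returns $n$ independent $\mathrm N(\mu,\sigma^2)$ variables, which are a function of simulation outputs and auxiliary randomness only;*

*(b) the block is $s$-ready with probability at least $1-2\eta$ whenever $\bar F(s)\le c_\eta/\sqrt n$.*

*The routine uses replications outside the block only if the variance is unknown and $B=0$.*

Those additional replications come from a separate independent stream reserved for the block. Their number is almost surely finite, but we do not bound its expectation.

## 5 ASYNCHRONOUS PARALLEL ENVIRONMENT

### 5.1 Advance Procedure

Divide each system's replications into consecutive blocks, each with its own auxiliary randomness. Algorithm 2 keeps a cache of synthetic outputs for each system and opens a block whenever the requested cache is empty. Stragglers are not aborted. They run to completion and their outputs are ignored.

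---

**ALGORITHM 2:** Advance Procedure

1. Let $\mathcal D$ be an empty list and $\mathcal C_1,\dots,\mathcal C_k$ empty queues.
2. Let $i\leftarrow AF(\mathcal D)$.
3. **If** $\mathcal C_i$ is empty, open the next block of system $i$. Until the block routine returns, give every idle processor an unstarted replication that the routine requires, if there is one. Place the $n$ returned values in $\mathcal C_i$.
4. Remove the first value $Z$ from $\mathcal C_i$ and append $(i,Z)$ to $\mathcal D$.
5. **If** $\mathcal D$ has $T$ entries, return it. Otherwise go to Step 2.

---

Let $\Lambda$ be the sum of the execution times of all replications in the opened blocks.

**Theorem 2.** *Suppose the outputs are normal, with known or unknown variances. For every $k$ and $\varepsilon\in(0,1)$ there are $c>0$ and $T_0$ such that, for $T\ge T_0$, the block parameters can be chosen from $(k,\varepsilon,T)$ alone so that the following hold for every $AF$, $p$, and instance.*

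*(a) The advance procedure is exact. Given the simulation outputs and auxiliary randomness, the returned list does not depend on $p$ or on the execution times.*

*(b) With probability at least $1-\varepsilon$, the procedure uses only the replications in the opened blocks, these number at most $(1+\varepsilon)T$, and*

$$W_T\le\frac\Lambda p+\frac{5k}\varepsilon\,Q\left(\frac c{\sqrt T}\right).\tag{4}$$

*If $F$ has a finite mean $\mathbb E X$, then $\Lambda\le(1+\varepsilon)T\,\mathbb EX+o_P(T)$ on this event.*

*Remark.* If Algorithm 2 is continued past $T$, the whole infinite history has the serial distribution. Exactness therefore extends to any fixed-precision stopping rule. Also, (4) remains valid for system-dependent execution-time distributions whose tails are bounded by $\bar F$.

One processor needs time $(1+o_P(1))T\,\mathbb EX$ for the serial procedure. Theorems 1 and 2 thus determine how many processors can be used efficiently.

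**Corollary 1.** *Fix $k$, $AF$, and normal output distributions. Suppose $\bar F(s)\sim Cs^{-q}$ with $C>0$ and $q>1$. Let $p$ depend on $T$, and let $T\to\infty$.*

*(a) If $p=o(T^{1-1/(2q)})$, the advance procedure with $\varepsilon\to0$ sufficiently slowly uses at most $(1+o_P(1))T$ replications and has $W_T\le(1+o_P(1))T\,\mathbb EX/p$.*

*(b) If $p/T^{1-1/(2q)}\to\infty$, there is a sequence of instances with these marginals along which every sequence of exact procedures has $pW_T/T\to\infty$ in probability.*

*(c) If $p/T^{1-1/q}\to\infty$, in-order procedures have $pW_T/T\to\infty$ in probability on every instance.*

### 5.2 The Optimal Probability of Meeting a Deadline

When the number of processors is unrestricted, the first bound in (1) is asymptotically attained. Fix $AF$, $F$, the means, and known variances, and define

$$\pi_T(s)=\sup_{\text{exact procedures, }p<\infty}\ \inf_{\text{instances with these marginals}}\mathbb P\{W_T\le s\}.$$

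A procedure in this supremum may be tuned to the given marginals, but it must be exact for all means.

**Theorem 3.** *Suppose the outputs are normal with known variances, and the serial procedure satisfies $r_i(T)/T\to\tilde\alpha_i$ in probability for constants $\tilde\alpha_i>0$. If $\sqrt T\,\bar F(s_T)\to c\in(0,\infty)$, then*

$$\lim_{T\to\infty}\pi_T(s_T)=\prod_{i\in\mathcal S}2\Phi\left(-c\sqrt{\pi\tilde\alpha_i/2}\right).$$

By Theorem 1(a), an in-order procedure meets the same deadlines with probability tending to zero. The procedures that approach the limit choose their block sizes from $\tilde\alpha$ and trim almost to the median. This is consistent with the minimax-bias property of the median [Huber 1964].

## 6 EXAMPLES

Table 1 compares the two quantiles that govern waiting. The gain is a factor of two for exponential execution times and is unbounded for lognormal and Pareto times. With Pareto index $q=2$, linear speedup extends to $o(T^{3/4})$ processors, whereas in-order procedures lose it beyond order $T^{1/2}$.

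**Table 1.** Waiting-Time Scales

| Execution time | In-order: $Q(1/T)$ | Exact: $Q(1/\sqrt T)$ |
|---|---|---|
| Exponential, mean 1 | $\log T$ | $\frac12\log T$ |
| Standard lognormal | $e^{(1+o(1))\sqrt{2\log T}}$ | $e^{(1+o(1))\sqrt{\log T}}$ |
| Pareto, $\bar F(s)=s^{-q}$ for $s\ge1$ | $T^{1/q}$ | $T^{1/(2q)}$ |

For four systems with equal limiting allocations, the limit in Theorem 3 equals one half at $c\approx0.32$. With $T=10^6$ and Pareto index 2, this asymptotic formula gives a deadline of about 56 time units. An in-order procedure needs a deadline of at least 1,200 for the same success probability.

## 7 CONCLUSION

Rebuilding the serial sample path is one way to reproduce a serial procedure, and without distributional assumptions its wait for the slowest replication is unavoidable. With normal outputs, the same distribution can be produced after waiting for a quantile with tail probability of order $T^{-1/2}$. Under worst-case dependence this order is optimal for every acquisition function.

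Our guarantees on time and replications hold in probability rather than in expectation, and they require exact normality. The corrections are defined through expectations rather than in closed form, and we have not studied their computational cost or run experiments. The best dependence on $k$ and $\varepsilon$ in (4) remains open.

# APPENDICES

## A PROOFS

We use Gaussian concentration [Boucheron et al. 2013, Theorem 5.5]: if $G$ is a standard normal vector and $f$ is $L$-Lipschitz in the Euclidean norm, then

$$\mathbb E\,e^{\lambda(f(G)-\mathbb Ef(G))}\le e^{\lambda^2L^2/2}\quad\text{for all real }\lambda.\tag{5}$$

Consequently, $|f(G)-\mathbb Ef(G)|\le L\sqrt{2y}$ with probability at least $1-2e^{-y}$.

**Proof of Theorem 1.** (a) Each serial iteration takes a previously unused pair. Given the past, its execution time has distribution $F$. The $T$ execution times on the serial path are therefore independent with distribution $F$, and $W_T\le s$ requires all of them to be at most $s$.

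(b) Let $\phi_{\min}(y)=\min\{\phi(y),\phi(y-\Delta)\}$. Its integral is $2\Phi(-\Delta/2)=F(s)$. For each $\mathcal A\subseteq\mathcal S$, define an instance as follows. For a replication of system $i$, draw $X\sim F$, and then draw $(Y-\mu_i)/\sigma_i$ from the density

$$\frac{\phi_{\min}(y)}{F(s)}\ \text{ if }X\le s,\qquad\frac{\phi(y-\Delta\mathbb I(i\in\mathcal A))-\phi_{\min}(y)}{\bar F(s)}\ \text{ if }X>s.$$

The outputs of system $i$ are then normal with mean $\mu_i+\Delta\sigma_i\mathbb I(i\in\mathcal A)$ and variance $\sigma_i^2$. The instance in the theorem is $\mathcal A=\emptyset$.

Couple these instances so that they share all execution times, all outputs with $X\le s$, and the procedure's randomness. No other output can be revealed by time $s$. Hence the measure

$$\nu(\cdot)=\mathbb P\{W_T\le s,\ \text{returned list}\in\cdot\}$$

is the same on all of them. Exactness gives $\nu\le P_{\mathcal A}$, where $P_{\mathcal A}$ is the distribution of the serial history on instance $\mathcal A$. Since $dP_{\mathcal A}/dP_\emptyset=\prod_{i\in\mathcal A}L_i$,

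$$\frac{d\nu}{dP_\emptyset}\le\min_{\mathcal A}\prod_{i\in\mathcal A}L_i=\prod_{i\in\mathcal S}\min\{1,L_i\}.$$

Integrating proves the first inequality in (1).

For the second, bound the product by $\min\{1,\prod_iL_i\}$. The standardized outputs along the serial path are independent standard normal variables, so $\sum_iS_i\sim\mathrm N(0,T)$. For standard normal $G$ and $a>0$,

$$\mathbb E\min\{1,e^{aG-a^2/2}\}=\int\min\{\phi(y),\phi(y-a)\}\,dy=2\Phi(-a/2).\tag{6}$$

Take $a=\Delta\sqrt T$, and use $\bar F(s)=2\Phi(\Delta/2)-1\le\Delta/\sqrt{2\pi}$.

(c) Consider two instances. In both, an output is uniform on $(0,1)$ when $X\le s$. When $X>s$, it is uniform on $(1,2)$ in the first instance and on $(2,3)$ in the second. As above, $\nu$ is dominated by both serial distributions. It is therefore supported on lists whose outputs all lie in $(0,1)$. These lists have serial probability $F(s)^T$. □

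**Verification of (2).** Given $\chi$, the error $R_\tau(x)-x$ is uniform on $(-\tau\chi,\tau\chi)$. A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $(-1,1)$. The error is therefore distributed as a coordinate of a three-dimensional normal vector with covariance $\tau^2$ times the identity.

Given $\chi$, the points $x$ and $x+w$ share a grid cell with probability $(1-w/(2\tau\chi))_+$. This is also the conditional probability that the absolute error exceeds $w/2$, which proves the second claim. □

**Proof of Lemma 1.** The variable $A=M-\bar Y$ is shift invariant, so take $\mu=0$. Then $\mathbb EA=0$ by symmetry. Moreover, $A$ is a linear function of the sorted outputs, and its coefficient vector has squared norm

$$K(1/K-1/N)^2+2g/N^2=v.$$

Sorting is 1-Lipschitz, so (5) gives $\mathbb Ee^{\lambda A}\le e^{\lambda^2v/2}$.

For all $u$ and $\lambda$, we have $-u^2/(2\tau^2)\le-\lambda u+\lambda^2\tau^2/2$. Taking $u=x-A$ gives

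$$h(x)\le\frac1{\tau\sqrt{2\pi}}\exp\{-\lambda x+\lambda^2\vartheta^2/2\}.$$

At $\lambda=x/\vartheta^2$, the right side equals $\phi_\vartheta(x)/\beta$. □

**Proof of Proposition 1.** If $B=1$, monotonicity of $R_\tau$ gives $\bar Z=R_\tau(M)$ whatever the completion order. The test succeeds at the latest when all outputs have arrived.

The variable $M-\bar Y$ is a function of the residuals $Y_j-\bar Y$, so it is independent of $\bar Y$. By (2), the rounding error is independent of the outputs. Thus $\bar Z-\bar Y$ is independent of $\bar Y$, with density $\beta h+(1-\beta)h_0=\phi_\vartheta$. Since $1/N+\vartheta^2=1/n$, we have $\bar Z\sim\mathrm N(\mu,1/n)$. The vector in Step 4 is therefore normal, with all means equal to $\mu$ and identity covariance.

Now suppose $m\le g$ outputs are missing, and sort the others as $V_1\le\dots\le V_{N-m}$. Then $M^+$ averages $V_{g+1},\dots,V_{N-g}$, and $M^-$ averages the same window shifted down by $m$ positions. Put $\Gamma=V_{N-g}-V_{g-m+1}$. Shifting one position at a time, and using $Y_{(j)}\le V_j\le Y_{(j+m)}$, gives

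$$M^+-M^-\le\frac{m\Gamma}K,\qquad\Gamma\le Y_{(N-g+m)}-Y_{(g-m+1)}.\tag{7}$$

Let $\mathcal E$ be the event that fewer than $g/2$ outputs exceed $\mu+z$ and fewer than $g/2$ lie below $\mu-z$. Each count is binomial with mean $g/4$, so Chernoff's bound gives $\mathbb P(\mathcal E^c)\le2e^{-g/12}$. On $\mathcal E$, we have $\Gamma\le2z$ whenever $m\le g/2$.

Take the missing set to be $J_s$. Markov's inequality gives $\mathbb P\{|J_s|>g/2\}\le2N\bar F(s)/g$. On $\mathcal E\cap\{|J_s|\le g/2\}$, condition on all outputs and execution times. By (2) and (7), the test fails with probability at most

$$\frac{2z|J_s|}{K\tau\sqrt{2\pi}}\le\frac{z|J_s|}{\sqrt d},$$

because $K\tau=\sqrt{Kd/n}$. Success for $J_s$ implies success for its subsets. Finally, $1-\beta\le v/(2\tau^2)\le g/d$. Taking expectations and adding these bounds proves (3). □

**Proof of Proposition 2 for known variances.** Take $d=\lfloor\eta n/3\rfloor$ and $g=\lfloor\eta d\rfloor$. Then $N\le(1+\eta)n$, and $z$ stays bounded as $n\to\infty$. If $\bar F(s)\le c/\sqrt n$, the right side of (3) is at most $\eta+o(1)+C_\eta c$ for a constant $C_\eta$. Choose $c_\eta=\eta/(2C_\eta)$. □

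**Proof of Theorem 2.** Apply Proposition 2 with $n=\lceil\varepsilon T/(4k)\rceil$ and $\eta=\varepsilon^2/(10k)$. Put $c=c_\eta$ and $s=Q(c/\sqrt T)$. Since $n\le T$, we have $\bar F(s)\le c_\eta/\sqrt n$.

(a) The synthetic outputs of every block are defined whether or not the block is opened. They form $k$ independent streams of independent $\mathrm N(\mu_i,\sigma_i^2)$ variables. The list $\mathcal D$ is the serial history generated by these streams.

(b) The number of opened blocks is at most $T/n+k\le5k/\varepsilon$. For large $T$, they contain at most

$$(T+kn)(1+\eta+1/n)\le(1+\varepsilon)T$$

replications. Whether a given block is opened is determined by the other blocks and the seed of $AF$. It is therefore independent of whether that block is $s$-ready. Summing over blocks, the probability that some opened block is not $s$-ready is at most $2\eta\cdot5k/\varepsilon=\varepsilon$.

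Suppose all opened blocks are $s$-ready. We split time as in list scheduling [Graham 1969]. All processors are busy for a total time of at most $\Lambda/p$. At any other time before $W_T$, every replication of the current block has been started. That block returns within time $s$ of its last start. This proves (4).

The opened blocks are initial segments of the $k$ streams, with total length at most $(1+\varepsilon)T$. By the strong law, $\max_{\ell\le2T}|\sum_{j\le\ell}(X_{ij}-\mathbb EX)|=o_P(T)$ for each $i$. This gives the bound on $\Lambda$. □

**Proof of Corollary 1.** For fixed $c$, the quantile $Q(c/\sqrt T)$ is of order $T^{1/(2q)}$. Under (a), the last term in (4) is thus $o(T/p)$ for each fixed $\varepsilon$, and a diagonal choice of $\varepsilon$ proves the claim.

For (b), choose $s_T\to\infty$ with $ps_T/T\to\infty$ and $s_T=o(T^{1/(2q)})$. Then $\sqrt T\bar F(s_T)\to\infty$, and Theorem 1(b) applies. For (c), choose $s_T$ in the same way with $s_T=o(T^{1/q})$, and apply Theorem 1(a). □

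**Proof of Theorem 3.** *Upper bound.* At the deadline $s_T$, we have $\Delta\sqrt T\to c\sqrt{2\pi}$. The variable $S_i$ is the sum of the first $r_i(T)$ standardized outputs of stream $i$. By Kolmogorov's maximal inequality and $r_i(T)/T\to\tilde\alpha_i$, it differs by $o_P(\sqrt T)$ from the sum of the first $\lfloor\tilde\alpha_iT\rfloor$.

The variables $S_i/\sqrt T$ therefore converge jointly to independent $\mathrm N(0,\tilde\alpha_i)$ variables. The product in (1) is a bounded continuous function of the $\log L_i$. Applying (6) with $a=c\sqrt{2\pi\tilde\alpha_i}$ shows that its expectation tends to the claimed limit.

*Lower bound.* Fix $\varepsilon>0$ and $\gamma\in(0,1/2)$, and put $z_\gamma=\Phi^{-1}(1-\gamma)$. For system $i$, use Algorithm 1 with

$$n_i=\lceil(\tilde\alpha_i+\varepsilon)T\rceil,\qquad N=T^2,\qquad g=\lfloor\gamma N\rfloor.$$

Start the first block of every system at time zero on $kN$ processors. Open later blocks as in Algorithm 2. This procedure is exact. With probability tending to one, it needs only the first blocks.

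For system $i$, we have $\beta\to1$ and $\tau\sqrt T\to(\tilde\alpha_i+\varepsilon)^{-1/2}$. Also, $|J_{s_T}|=(1+o_P(1))N\bar F(s_T)=o_P(N)$. By (7) and the convergence of sample quantiles, the standardized interval with $J_{s_T}$ missing has length at most

$$(1+o_P(1))\,\frac{2z_\gamma}{1-2\gamma}\cdot\frac c{\sqrt T}.$$

This estimate is uniform over instances, because the count involves only the distribution of the times and the sample quantiles only that of the outputs. By (2) and independence across systems,

$$\liminf_{T\to\infty}\pi_T(s_T)\ge\prod_{i\in\mathcal S}2\Phi\left(-c\sqrt{\tilde\alpha_i+\varepsilon}\,\frac{z_\gamma}{1-2\gamma}\right).$$

Let $\varepsilon\downarrow0$ and $\gamma\uparrow1/2$, and note that $z_\gamma/(1-2\gamma)\to\sqrt{\pi/2}$. □

## B ADVANCE WITH UNKNOWN VARIANCES

This appendix proves the remaining case of Proposition 2.

### B.1 The Rounded Statistic

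The *statistic* of a sample is the pair $(a,b)$, where $a$ is its mean and $e^{2b}$ is its mean squared deviation from $a$. For $\ell\ge2$ standard normal outputs, the statistic $\hat\theta_\ell$ has density

$$f_\ell(a,b)=C_\ell\,e^{-b}e^{-\ell I(a,b)},\qquad I(a,b)=\tfrac12(a^2+e^{2b}-1-2b).$$

The normalizing constant $C_\ell$ is defined for all real $\ell>1$, and Stirling's formula gives $C_\ell/\ell\to1/(\pi\sqrt2)$. For fixed $\iota\in(0,1)$, it follows that $\mathbb E\exp\{(1-\iota)\ell I(\hat\theta_\ell)\}=C_\ell/C_{\iota\ell}\to1/\iota$. Hence, for large $\ell$ and all $y\ge0$,

$$\mathbb P\{\ell I(\hat\theta_\ell)>y\}\le(2/\iota)\,e^{-(1-\iota)y}.\tag{8}$$

It suffices to generate a pair $(a',b')$ distributed as the statistic of $n$ outputs. Given their statistic, normal outputs are uniform on a sphere. With an independent standard normal vector $G$, we may therefore return

$$Z_j=a'+e^{b'}\sqrt n\,(G_j-\bar G)\Big/\Big(\sum_{l=1}^n(G_l-\bar G)^2\Big)^{1/2}.$$

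Fix $\eta\in(0,1)$. Set $N=\lceil(1+\eta)n\rceil$ and $K=N-2g$, and redefine $\tau^2=1/n-1/N$. Keep $M$ and $v$ as before. For standard normal outputs, let $\Xi$ be the Euclidean norm of the $2g$ trimmed-off order statistics, and let $\xi=\mathbb E\Xi$. This constant depends only on $(N,g)$. Define

$$D^2=\frac1{N-\xi^2}\sum_{j=g+1}^{N-g}(Y_{(j)}-M)^2.$$

Choose $\omega$ with $\mathbb P\{\chi\le\omega\}^{-2}<1+\eta$. In this appendix, rounding maps use $\chi$ conditioned on $\chi\le\omega$. The scaled error $(R_\tau(x)-x)/\tau$ then has the continuous density

$$\kappa(y)=(\phi(y)-\phi(\omega))_+/\mathbb P\{\chi\le\omega\}.$$

The map $R_\tau$ is nonconstant on a given interval of length $w$ with probability at most $\mathbb E[w/(2\tau\chi)\mid\chi\le\omega]=w\kappa(0)/\tau\le w/\tau$.

Draw $B\sim\mathrm{Bernoulli}(1-\eta)$. If $B=1$, use two independent rounding maps to set

$$b'=R_{\tau/\sqrt2}(\log D),\qquad a'=R'_{\tau e^{b'}}(M).$$

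The standardized pair $((a'-\mu)/\sigma,\,b'-\log\sigma)$ has a density $\tilde h$ that is free of $(\mu,\sigma)$. With the expectation taken over standard normal outputs,

$$\frac{\tilde h(a,b)}{f_n(a,b)}=\frac{\sqrt2\,e^{nI(a,b)}}{\tau^2C_n}\;\mathbb E\left[\kappa\left(\frac{a-M}{\tau e^b}\right)\kappa\left(\frac{\sqrt2(b-\log D)}\tau\right)\right].\tag{9}$$

**Lemma B.1.** *There are $\gamma\in(0,1/4)$ and $n_0$, depending only on $\eta$, such that the following hold for standard normal outputs whenever $n\ge n_0$ and $1\le g\le\gamma N$. First, $\xi^2\le N/2$ and $\mathbb P\{D<1/2\}\le\eta/4$. Second, $\tilde h/f_n$ is continuous, is at most $1+\eta$, and vanishes at infinity.*

**Proof.** It suffices to show that the conclusions hold eventually along every sequence with $n\to\infty$ and $g=o(N)$. Along such a sequence, $v=o(1/N)$. For every $x>0$,

$$\Xi^2\le2gx^2+\sum_jY_j^2\,\mathbb I(|Y_j|>x),$$

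so $\xi^2\le\mathbb E\Xi^2=o(N)$. Write $I_0=I(M,\log D)$. Fix $\iota>0$ with $(1-2\iota)(1+\eta)/(1+\iota)^2\ge1+\eta/2$. Below, $C$ and $C'$ denote constants that depend only on $\eta$.

*Step 1: A tail bound.* We claim that, for large $n$ and all $y\ge0$,

$$\mathbb P\{NI_0>(1+\iota)y\}\le Ce^{-(1-2\iota)y}.\tag{10}$$

First let $y\le\delta N$, where $\delta$ is a small constant, and put $u=\sqrt{y/N}$. Write $\hat\theta_N=(\bar Y,\log\hat\sigma)$. The variable $\Xi$ is a 1-Lipschitz function of the outputs. By (5) and (8), outside an event of probability at most $(4+2/\iota)e^{-(1-\iota)y}$,

$$I(\hat\theta_N)\le u^2,\qquad|M-\bar Y|\le\sqrt{2vy},\qquad|\Xi-\xi|\le\sqrt{2y}.$$

Then $\bar Y$ and $\hat\sigma^2-1$ are $O(u)$, $M-\bar Y=o(u)$, and $|\Xi^2-\xi^2|/N\le o(u)+2u^2$. Here the $O$ constants are absolute, and $o(u)/u\to0$ uniformly in $y$ as $n\to\infty$. The identity

$$D^2-1=\frac{N(\hat\sigma^2-1)+N\bar Y^2-KM^2-(\Xi^2-\xi^2)}{N-\xi^2}$$

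now gives

$$(M,\log D)=\hat\theta_N+o(u)+O(u^2).\tag{11}$$

The gradient of $I$ is $O(u)$ in this region. Hence $I_0\le u^2+o(u^2)+O(u^3)\le(1+\iota)u^2$ for small $\delta$ and large $n$. This proves (10) in this range.

Next let $y>\delta N$. The pair $(M,\log D)$ is the statistic of the $K$ retained outputs, with its second coordinate shifted by the deterministic amount $\frac12\log(K/(N-\xi^2))=o(1)$. Since $|\partial I/\partial b|\le4(1+I)$, this shift multiplies $1+I$ by at most $1+o(1)$. So, if the retained statistic has $KI\le y$, then $NI_0\le(1+\iota)y$ for large $n$. Apply (8) to each of the $\binom N{2g}=e^{o(N)}\le e^{\iota y}$ possible retained sets. This proves (10).

*Step 2: The ratio away from the origin.* The integrand in (9) vanishes unless

$$|b-\log D|\le\omega\tau,\qquad|a-M|\le\omega\tau e^b.$$

In that region, $e^{2b}\le C(1+I_0)$. Also, $|M|\le\sqrt{2I_0}$ and $|D^2-1|\le C(\sqrt{I_0}+I_0)$. Taylor's theorem and $\tau\le n^{-1/2}$ give, for large $n$,

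$$I(a,b)\le I_0+C\tau(\sqrt{I_0}+I_0)+C\tau^2(1+I_0)\le(1+\iota)I_0+C'/n.$$

By (10), $N\ge(1+\eta)n$, and the choice of $\iota$, the expectation in (9) is at most $Ce^{-(1+\eta/2)nI(a,b)}$. Since $\tau^2C_n$ has a positive limit,

$$\tilde h(a,b)/f_n(a,b)\le Ce^{-\eta nI(a,b)/2}.$$

The ratio therefore vanishes at infinity, and it is at most 1 whenever $(\sqrt n\,a,\sqrt{2n}\,b)$ lies outside a fixed bounded set. It is continuous by dominated convergence.

*Step 3: The ratio near the origin.* Put $\rho=1/(1+\eta)$, so that $n\tau^2\to1-\rho$. Using (11) with arbitrarily large fixed $y$ shows that $(\sqrt nM,\sqrt{2n}\log D)$ converges in distribution to two independent $\mathrm N(0,\rho)$ variables. In particular, $D\to1$ in probability.

Suppose $(\sqrt n\,a,\sqrt{2n}\,b)\to(x_1,x_2)$. The function $\kappa$ is continuous and at most $\phi/\mathbb P\{\chi\le\omega\}$. The expectation in (9) thus has a limit that is at most

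$$(1-\rho)\,\phi(x_1)\phi(x_2)\,\mathbb P\{\chi\le\omega\}^{-2}.$$

The factor in front of it tends to $2\pi e^{(x_1^2+x_2^2)/2}/(1-\rho)$. The limit of the ratio is therefore at most $\mathbb P\{\chi\le\omega\}^{-2}<1+\eta$. By compactness, the ratio is eventually at most $1+\eta$ on the bounded set left by Step 2. □

From now on, take $g=\lfloor\gamma N\rfloor$ and $n$ large.

### B.2 The Correction

If $B=0$, we must generate a pair whose standardized density is $(f_n-(1-\eta)\tilde h)/\eta$, without knowing $(\mu,\sigma)$. We use rejection sampling with the acceptance function

$$\psi=\tfrac12\left(1-(1-\eta)\tilde h/f_n\right).$$

By Lemma B.1, $\psi$ takes values in $[\eta^2/2,1/2]$ and belongs to the space $\mathcal V$ of continuous functions with a finite limit at infinity.

Identify $(a,b)$ with the affine map $y\mapsto a+e^by$, so that pairs can be composed and inverted. Put $\theta=(\mu,\log\sigma)$. The statistic of $\ell$ fresh outputs is $\theta\circ u_\ell$, where $u_\ell\sim f_\ell$. For $f\in\mathcal V$, define

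$$P_\ell f(w)=\mathbb E f(u_\ell^{-1}\circ w).$$

Dominated convergence shows that $P_\ell$ preserves $\mathcal V$. Every $f\in\mathcal V$ satisfies $\sup_w|f(u^{-1}\circ w)-f(w)|\to0$ as $u$ tends to the identity. Indeed, this holds for constants and for continuous functions of compact support, and these span a dense subspace. Since $u_\ell$ tends to the identity in probability, $\|P_\ell f-f\|_\infty\to0$.

Set $\psi_0=\psi$. Recursively choose $\ell_j\ge2$ and define $\psi_{j+1}$ so that

$$\|P_{\ell_j}\psi_j-\psi_j\|_\infty\le\eta^22^{-j-2},\qquad\psi_{j+1}=2\psi_j-P_{\ell_j}\psi_j.$$

Then $\|\psi_j-\psi\|_\infty\le\eta^2/2$, so every $\psi_j$ takes values in $[0,1]$. Iterating $\psi_j=\frac12P_{\ell_j}\psi_j+\frac12\psi_{j+1}$ gives

$$\psi=\sum_{j\ge0}2^{-j-1}P_{\ell_j}\psi_j.\tag{12}$$

Repeat the following trial until it accepts, waiting for all outputs requested:

1. Obtain the statistic $\theta'$ of $n$ fresh outputs.
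2. Draw $j\ge0$ with probability $2^{-j-1}$, and obtain the statistic $\theta''$ of $\ell_j$ further outputs.
3. Accept $(a',b')=\theta'$ with probability $\psi_j((\theta'')^{-1}\circ\theta')$.

By (12), the acceptance probability given $\theta'$ is $\psi(\theta^{-1}\circ\theta')$. Each trial therefore accepts with probability $\int f_n\psi=\eta/2$, and the accepted pair has the required standardized density. Mixing over $B$ gives exactly $f_n$.

### B.3 The Test

It remains to compute $(a',b')$ early when $B=1$. Suppose $m\le g$ outputs are missing, and use the notation of (7).

The $j$th retained order statistic lies in $[V_{g+j-m},V_{g+j}]$. The vector of retained order statistics is therefore within $\ell_1$ distance $m\Gamma$ of $(V_{g+1},\dots,V_{N-g})$. Both vectors lie in the cube $[V_{g-m+1},V_{N-g}]^K$. On this cube, the partial derivatives of the sum of squared deviations are bounded by $2\Gamma$. Thus $D^2$ lies in the observable interval

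$$D_+^2\pm\frac{2m\Gamma^2}{N-\xi^2},\tag{13}$$

where $D_+$ is computed with the missing outputs set to $+\infty$.

The test first checks that the lower endpoint of (13) is positive and that $R_{\tau/\sqrt2}$ is constant on the corresponding interval for $\log D$. This determines $b'$. It then checks that $R'_{\tau e^{b'}}(M^-)=R'_{\tau e^{b'}}(M^+)$, which determines $a'$. The test succeeds when $m=0$, and the values it returns do not depend on the completion order. Together with Section B.2, this proves Proposition 2(a).

For part (b), let $c'>0$ be small and suppose $\bar F(s)\le c/\sqrt n$. Let $z$ and $\mathcal E$ be as in Proposition 1 and its proof, for the standardized outputs. Here $z$ is bounded in terms of $\eta$. Outside an event of probability at most

$$\eta+\eta/4+2e^{-g/12}+2c/c',$$

we have $B=1$, $D\ge\sigma/2$, $|J_s|\le c'\sqrt n$, and $\mathcal E$ occurs.

On this event, for large $n$, every missing set contained in $J_s$ has $\Gamma\le2z\sigma$. By (7) and (13), the tested intervals lie within $Cc'/\sqrt n$ of $\log D$ and within $C\sigma c'/\sqrt n$ of $M$, respectively. Also, $e^{b'}\ge De^{-\omega\tau}\ge\sigma/4$, and $\tau\sqrt n$ is bounded away from zero.

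Condition on the outputs and execution times, and for the second rounding map also on the first. Each map is then nonconstant on its enclosing interval with probability at most $C'c'$. Choose $c'$ small, then $c=c_\eta$ small, and then $n_\eta$ large. The total failure probability is at most $2\eta$, which completes the proof of Proposition 2. □
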